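# ANALYTIC NONIDEAL CHEMICAL EQUILIBRIA TREATED AS IDEAL SYSTEMS AWAY FROM CRITICAL POINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An ideal chemical equilibrium problem has a geometric program as its dual. This work extends that duality to nonideal mixtures whose excess free energy is real analytic on the closed composition simplex. The free energy need not be convex, so the mixture may split into several phases.

On any compact set of stable compositions containing no critical point, such a mixture behaves exactly like an ideal system with finitely many phases and countably many species. For the whole simplex there are two cases. If the closure of the interior of the stable region contains no critical point, the representation is exact for every feed, and the dual is a geometric program with finitely many rapidly convergent constraints. Ideal systems with a fixed number of phases and species of size at most $d$ then attain error $O(e^{-cd})$. Otherwise the error with a fixed number of phases is at least a power of $1/d$.

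In the first case we determine the least number of rapidly convergent ideal phases. It is at most the number of components when the phase rule holds. For models that are analytic in temperature and have positive heat capacity, one set of species with constant enthalpies serves over a compact temperature interval, again away from critical points.

## CHAPTER 1. INTRODUCTION

The equilibrium of an ideal system can be computed from a *pure* dual, a problem containing only the multipliers of the mass balance equations. This dual is a geometric program with one constraint per phase [8, 14, 18]. Lidor [14, Sections 5.5 and 8.7] asked whether nonideal systems admit a comparable theory. He obtained a pure dual when each chemical potential depends only on its own mole fraction, and left the general question open.

The main difficulty is that the free energies used in practice are often not convex. Equilibrium must then be certified by the tangent plane criterion [1], an infinite family of inequalities usually checked by global optimization [16].

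Chemists asked a related question much earlier. Dolezalek [7] proposed that a nonideal mixture is an ideal mixture of species which the observer has overlooked. One ideal phase with finitely many species cannot demix [19], but this does not decide what several phases can do. If his proposal holds for a mixture, that mixture has a geometric program as its dual.

We answer both questions for models whose excess free energy is analytic on the closed simplex. These include the Margules, Wilson, NRTL, UNIQUAC and Flory–Huggins equations. They exclude the Debye–Hückel law. Miscibility gaps turn out to be no obstacle, while critical points are.

Several earlier results are close to ours. Posynomials approximate log-convex functions uniformly on compact sets [4], and are fitted to data for this purpose [10]. When the free energy is convex and has no critical point, an exact one-phase representation follows from Lempert's embedding theorem for strictly pseudoconvex domains [13], by averaging over the torus. We claim no novelty for that case. When the mixture demixes, the dual feasible set has corners, and each smooth piece of its boundary continues outside the set. We must match each piece exactly without cutting into the others.

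Our proof uses three known ideas. The first is the construction of peak functions from the first Cousin problem [11]. The second is the positivity of coefficients of large powers, studied in [5, 6, 20]. The third is successive approximation from below, used by Løw [15] and in the Bernoulli factory problem [12, 17].

Chapter 2 formulates the problems. Chapter 3 constructs a positive power series equal to one on a prescribed piece of surface. Chapter 4 contains the main results:

- the exact representation away from critical points (Theorem 4.2);
- the alternative between exponential and polynomial accuracy (Theorem 4.3);
- the least number of phases (Theorem 4.4);
- the extension to variable temperature (Theorem 4.5).

These are existence theorems. Their constants depend on the model and are not estimated.

## CHAPTER 2. FORMULATION AND BASIC CONCEPTS

### 2.1 Notation Conventions

We write $\mathbb R^m_+$ for the closed nonnegative orthant. As in [14], $\bar x=\sum x_i$ and $\hat x=x/\bar x$. The simplex is $\Delta=\{x\in\mathbb R^m_+:\bar x=1\}$, with $m\ge2$. Interiors of its subsets are taken in the hyperplane $\bar x=1$.

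We put $t^x=\prod t_i^{x_i}$, with $0^0=1$. For complex $w$, the symbol $|w|$ denotes the vector of moduli. The maximum norm is $\|\cdot\|$. We write $D_i=t_i\,\partial/\partial t_i$ and $D=(D_1,\dots,D_m)$. The letters $c,C$ denote positive constants which may change from line to line. Standard facts on subanalytic sets are taken from [3]. Equations are numbered within each section.

### 2.2 The Nonideal System

An *analytic model* is a dimensionless free energy

$$F(x)=\sum_{i=1}^m x_i\log\hat x_i+\bar x\,\Gamma(\hat x),\qquad x\in\mathbb R^m_+,$$

where $\Gamma$ is real analytic near $\Delta$. The chemical potentials are $\mu_i=\partial F/\partial x_i=\log a_i$. The activities have the form $a_i=\hat x_i\gamma_i(\hat x)$, with $\gamma_i$ positive and analytic near $\Delta$. Homogeneity gives $F=x\cdot\mu$ and the Gibbs–Duhem relation $x\cdot d\mu=0$.

**Problem CPS.** Given a feed $x$, minimize $\sum_l F(x^l)$ over finite splittings $x=\sum_l x^l$ with $x^l\ge0$.

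Its value $F_{eq}(x)$ is the convex envelope of $F$. For $t\in\mathbb R^m_+$ define

$$\rho(t)=\max_{u\in\Delta}t^ue^{-F(u)},\qquad K=\{\rho\le1\},\qquad X=\{\rho=1\}. \tag{1}$$

Thus $K$ is the compact set of activity vectors passing the tangent plane test. We use the following terms.

- The *stable set* is $S=\{u\in\Delta:a(u)\in K\}$. The closure of its interior is $S^*$.
- Two distinct points of $S$ *coexist* if they have the same activities.
- A point $u\in S$ is *critical* if the Hessian of $F$ is singular along the face of $\Delta$ containing $u$ in its relative interior. At any other point of $S$ this Hessian is positive definite.

**Lemma 2.1:**

(i) The function $\rho$ is continuous and homogeneous of degree one. For $t\ne0$, every maximizer $u$ in (1) satisfies $t=\rho(t)a(u)$.

(ii) The set $S$ is compact and subanalytic, and $a(S^*)=a(S)=X$.

(iii) $F_{eq}(x)=\sup_{t\in K}x\cdot\log t$. Every feed has an optimal splitting with compositions in $S^*$.

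**Proof:** (i) The function $t^u$ is continuous in $t$ and jointly upper semicontinuous, so $\rho$ is continuous. Since $-u_i\log u_i$ has infinite slope at zero, a maximizer has the same support as $t$. On that support $\log t_i-\mu_i(u)$ is constant, and the constant is $\log\rho(t)$.

(ii) We always have $\rho(a(u))\ge1$, so (i) gives $a(S)=X$. It also shows that $u\notin S$ exactly when $a(u')=\lambda a(u)$ for some $u'\in\Delta$ and $0<\lambda<1$. Hence $S$ is subanalytic, and $S\setminus S^*$ has measure zero. The smooth map $u\mapsto\hat a(u)$ sends $S$ onto $\Delta$. It therefore sends $S^*$ onto a compact set of full measure, which must be $\Delta$.

(iii) The formula is conjugate duality. By (ii), the maximum in (1) is attained in $S^*$. Thus $F$ and its restriction to $S^*$ have the same conjugate and the same convex envelope. Carathéodory's theorem supplies the splitting. □

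The Hessian determinant is analytic inside $\Delta$ and is nonzero near the vertices. Hence the set $U$ of noncritical interior points of $S$ is dense in $S^*$.

### 2.3 Ideal Systems and Their Duals

An *ideal system* with $k$ phases is given by power series

$$g_j(t)=\sum_{\alpha\in\mathbb N^m\setminus\{0\}}C_{j\alpha}t^\alpha,\qquad C_{j\alpha}\ge0,\quad j=1,\dots,k.$$

Each positive coefficient represents a species in phase $j$. The species has formula vector $\alpha$, *size* $\bar\alpha$, and free energy coefficient $-\log C_{j\alpha}$. No subspecies other than the $m$ components is used. Let $\nu_{j\alpha}$ denote amounts, $\bar\nu_j$ phase totals, and $\hat\nu_{j\alpha}$ mole fractions.

**Problem CPI.** Minimize $\sum\nu_{j\alpha}\log(\hat\nu_{j\alpha}/C_{j\alpha})$ subject to $\sum\nu_{j\alpha}\alpha=x$ and $\nu\ge0$.

**Problem DCP.** Maximize $x\cdot\log t$ subject to $g_j(t)\le1$ for all $j$, and $t\ge0$.

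For feasible $\nu$ and $t$ with $t^x>0$, the geometric inequality gives

$$\sum\nu_{j\alpha}\log(\hat\nu_{j\alpha}/C_{j\alpha})-x\cdot\log t\ \ge\ -\sum_j\bar\nu_j\log g_j(t)\ \ge\ 0. \tag{1}$$

With finitely many species the two problems have the same value [8; 14, Chapter 4].

The ideal system *represents the model at $x$* if CPI has an optimal solution and its value is $F_{eq}(x)$. Attainment is part of the definition. The system is *rapidly convergent* if, for every $p$, the terms of degree above $d$ sum to $O(d^{-p})$ uniformly on $K$.

The *error* of a system is the supremum over $x\in\Delta$ of the absolute difference between the values of CPI and CPS. Let $E(k,d)$ be the infimum of the errors of systems with at most $k$ phases and species of size at most $d$.

**Lemma 2.2:**

(i) If a system represents the model at every feed, then $\max_jg_j=1$ on $X$, and the feasible set of DCP is $K$.

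(ii) If a system has finitely many species and $|\max_jg_j-1|\le\eta<1$ on $X$, its error is at most $-\log(1-\eta)$.

**Proof:** (i) Suppose that finitely many terms of $g_j$ have sum $s>1$ at a positive $t\in K$. Use these terms as amounts, and let $x$ be the resulting feed. Their free energy is $x\cdot\log t-s\log s<F_{eq}(x)$, which is impossible. Positive points are dense in $K$, so $g_j\le1$ on $K$.

For $u\in S$, an optimal solution with feed $u$ gives equality in (1) at $t=a(u)$. Hence some $g_j(t)=1$. The last assertion follows because the series increase along rays.

(ii) We have $g_j(\lambda t)\ge\lambda g_j(t)$ for $\lambda\ge1$, and the reverse inequality for $\lambda\le1$. The feasible set of DCP therefore lies between $K/(1+\eta)$ and $K/(1-\eta)$. Apply Lemma 2.1(iii). □

## CHAPTER 3. POSITIVE SERIES WITH A PRESCRIBED LEVEL SURFACE

### 3.1 Hypotheses

In this chapter $K$ is any compact subset of $\mathbb R^m_+$ defined by a family of inequalities $t^\xi\le c_\xi$, with $\xi\in\mathbb R^m_+$. Let $Y\subset K\setminus\{0\}$ be compact and nonempty. Let $f$ be real analytic near $Y$, and assume:

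- **(H1)** $f=0$ on $Y$, and $f\le0$ on $K$ near $Y$.
- **(H2)** At each $y\in Y$, all $\partial_if(y)$ are positive, and the matrix $(D_iD_jf(y))$, with $i,j\in\operatorname{supp}y$, is positive definite.
- **(H3)** If $y\in K$ is near $Y$ and $f(y)=0$, then $y$ is the only maximizer of $t^{Df(y)}$ on $K$.

We seek a series with nonnegative coefficients which equals one on the surface $f=0$ near $Y$ and is at most one on $K$.

For a function $\phi$, define

$$M_\phi(t)=\operatorname{diag}(\partial_j\phi)+\big(\sqrt{t_jt_l}\,\partial_j\partial_l\phi\big)_{j,l}.$$

If $\phi$ satisfies (H2), this matrix is positive definite on $Y$, and hence near $Y$ in $\mathbb R^m_+$.

**Lemma 3.1:** Let $\phi$ be real analytic near $Y$ and satisfy (H2). Write $w_j=t_je^{i\theta_j}$, with $t\ge0$ and $|\theta_j|\le\pi$. Put $q=\sum t_j\theta_j^2$ and $\delta=\|w-t\|$. For $t$ near $Y$ and $\delta$ small,

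$$\phi(w)-\phi(t)=\sum_jD_j\phi(t)(e^{i\theta_j}-1)-\tfrac12\sum_{j,l}t_jt_l\,\partial_j\partial_l\phi(t)\,\theta_j\theta_l+O(\delta q), \tag{1}$$

$$\operatorname{Re}\phi(w)\le\phi(t)-cq. \tag{2}$$

**Proof:** We have $\delta^2\le Cq$, $\ t_j|\theta_j|\le\pi\delta/2$, and $w_j-t_j=it_j\theta_j+O(q)$. Taylor's formula at $t$ now gives (1).

Put $s_j=2\sin(\theta_j/2)$. Then $1-\cos\theta_j=s_j^2/2$ and $t_j\theta_j=t_js_j+O(q)$. The real part of (1) is therefore

$$-\tfrac12\sum_{j,l}(M_\phi)_{jl}\sqrt{t_jt_l}\,s_js_l+O(\delta q).$$

Since $|s_j|\ge2|\theta_j|/\pi$, this proves (2). □

### 3.2 A Peak Function

Define the compact set

$$\widehat Y=\{w\in\mathbb C^m:\ |w|^\xi\le\max_{y\in Y}y^\xi\text{ for all }\xi\in\mathbb R^m_+\}.$$

Integer exponents suffice here, by rational approximation with fixed support. Thus $\widehat Y$ has a basis of neighborhoods defined by finitely many strict inequalities $|w^\alpha|<c_\alpha$. On such a neighborhood every holomorphic function is the sum of its Taylor series, and the first Cousin problem is solvable [11].

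**Lemma 3.2:** There is a power series $h$ with real coefficients, convergent in a neighborhood $\Omega$ of $\widehat Y$, such that:

(i) $\operatorname{Re}h<0$ on $\widehat Y\setminus Y$;

(ii) $h=f/(1+vf)$ near $Y$, with $v$ analytic;

(iii) $h$ satisfies (H2).

**Proof:** Let $w\in\widehat Y$ be near $Y$, and put $t=|w|$. Then $t\in K$, so $f(t)\le0$. If $f(t)=0$, some $y\in Y$ satisfies $y^{Df(t)}\ge t^{Df(t)}$, and (H3) forces $t=y$. By (3.1.2), it follows that $\operatorname{Re}f<0$ on $\widehat Y\setminus Y$ near $Y$.

Let $W_r$ be the complex $r$-neighborhood of $Y$, with $r$ small. Choose a basic neighborhood $\Omega$ such that $f$ has no zero in $\Omega\cap(\overline{W}_{2r}\setminus W_r)$. The Cousin problem gives a meromorphic function $\psi$ on $\Omega$ with two properties. It is holomorphic outside $\overline W_r$, and $v=\psi-1/f$ is holomorphic on $\Omega\cap W_{2r}$. Averaging $\psi(w)$ with $\overline{\psi(\overline w)}$ makes it real on real points.

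Now $\operatorname{Re}\psi$ is bounded above on $\widehat Y\setminus Y$. Subtract a constant so that it is negative there and $v<0$ on $Y$. Then $h=1/\psi$ is holomorphic near $\widehat Y$ and satisfies (i) and (ii). On $Y$ we have $\nabla h=\nabla f$ and $\nabla^2h=\nabla^2f-2v\nabla f\nabla f'$. This proves (iii). Finally, shrink $\Omega$. □

Put $b=Dh$. Fix a compact neighborhood $V$ of $Y$ in $\mathbb R^m_+$, so small that the following hold on a slightly larger one.

**(a)** The points lie in $\Omega$, all $\partial_jh$ are positive, $M_h$ is positive definite, and $h$ has the sign of $f$.

**(b)** For *all* $\theta\in[-\pi,\pi]^m$, we have $\operatorname{Re}h(te^{i\theta})\le h(t)-cq$.

This is Lemma 3.1 when $te^{i\theta}$ is near $Y$. Elsewhere it follows from Lemma 3.2(i) and compactness.

**(c)** The map $b$ is a bi-Lipschitz diffeomorphism onto a neighborhood of $b(Y)$ in $\mathbb R^m_+$, and it preserves supports.

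Indeed, its Jacobian on $Y$ is block triangular and invertible by (H2), and it is one-to-one on $Y$ by (H3). Denote its inverse by $t(\xi)$.

Let $\Sigma=\{t\in V:h(t)=0\}$. A point of $K$ near $Y$ can be increased along $(1,\dots,1)$ until it reaches $\Sigma$. Hence there is a compact $K'\subset K\setminus Y$ such that every point of $K$ is componentwise at most some point of $\Sigma\cup K'$. Upper bounds for a positive series on $\Sigma\cup K'$ therefore hold on $K$.

Choose $\bar\sigma>0$ so that the closed $\bar\sigma$-neighborhood $\Xi$ of $b(Y)$ in $\mathbb R^m_+$ lies in $b(V)\setminus\{0\}$, and

$$e^{h(t(\xi))}\,t^\xi\le e^{-c}\,t(\xi)^\xi\qquad(t\in K',\ \xi\in\Xi). \tag{1}$$

Every sufficiently small $\bar\sigma$ will do. For $\xi\in b(Y)$ the strict inequality is (H3). It persists uniformly nearby, because $t^\xi$ is upper semicontinuous, while $t(\xi)^\xi$ is positive and continuous.

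### 3.3 Coefficient Estimates

Write $e^{nh}=\sum c_{n\alpha}t^\alpha$. For a series $r=\sum r_\alpha t^\alpha$, put $[r]_t=\sum|r_\alpha|t^\alpha$. All series below have real coefficients and converge in $\Omega$.

**Lemma 3.3:** If $n$ is large, $\alpha/n\in\Xi$ and $t=t(\alpha/n)$, then

$$c_{n\alpha}t^\alpha\ge c\,n^{-m/2}e^{nh(t)}.$$

**Proof:** Cauchy's formula gives

$$c_{n\alpha}t^\alpha e^{-nh(t)}=(2\pi)^{-m}\int_{[-\pi,\pi]^m}\exp\big(n[h(te^{i\theta})-h(t)]-i\alpha\cdot\theta\big)\,d\theta.$$

It suffices to treat sequences with $n\to\infty$ and $t\to t^*$, along which each $\alpha_j$ is constant or tends to infinity. Let $J$ be the set of indices of the second kind. Note that $\alpha_j=nt_j\partial_jh(t)$ is comparable to $nt_j$.

For $j\in J$, substitute $\theta_j=s_j/\sqrt{nt_j}$. By (b), the integrand is bounded by $\exp(-c\sum_Js_j^2)$. When the new variables are fixed, $nq$ is bounded and $\delta\to0$. By (3.1.1), the exponent tends to

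$$\sum_{j\notin J}\alpha_j(e^{i\theta_j}-1-i\theta_j)-\tfrac12\sum_{j,l\in J}M_h(t^*)_{jl}s_js_l.$$

Quadratic terms with an index $j\notin J$ disappear, because $nt_j$ is bounded and $t_l\theta_l\to0$.

By dominated convergence, the rescaled integral tends to a Gaussian integral times the factors $2\pi e^{-\alpha_j}\alpha_j^{\alpha_j}/\alpha_j!$ for $j\notin J$. This limit is positive. The Jacobian of the substitution is at least $cn^{-m/2}$. □

**Lemma 3.4:** Let $t\in V$, and let $\epsilon$ be small. Suppose that $[r]_{t'}\le2$ whenever $\|b(t')-b(t)\|\le\epsilon$. If $re^{nh}=\sum q_\alpha t^\alpha$, then

$$\sum_{\|\alpha/n-b(t)\|\ge\epsilon}|q_\alpha|t^\alpha\le C\epsilon^{-m}\exp\big(nh(t)-cn\epsilon^2\big).$$

**Proof:** Let $s=c_1\epsilon$, with $c_1$ a small constant. Given $\alpha$, choose $j$ maximizing $|\alpha_j-nb_j(t)|$. Obtain $t'$ from $t$ by multiplying $t_j$ by $e^{\pm s}$, with the sign of $\alpha_j-nb_j(t)$. Then

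$$\|b(t')-b(t)\|\le\epsilon,\qquad h(t')\le h(t)\pm sb_j(t)+Cs^2.$$

Cauchy's inequality at $t'$, together with (b), gives

$$|q_\alpha|t^\alpha\le2\exp\big(nh(t)+Cns^2-s\|\alpha-nb(t)\|\big).$$

Choose $c_1$ so that $Cs\le\epsilon/4$. Half of the last term then gives the required exponential factor. The other half gives a sum over $\alpha$ which is $O(s^{-m})$. □

Let $L$ be a Lipschitz constant of $h(t(\xi))$ on $\Xi$. For $\sigma\le\bar\sigma$, define

$$R(\sigma,\tau)=\{\xi\in\mathbb R^m_+:\ \operatorname{dist}(\xi,b(Y))\le\sigma,\ |h(t(\xi))|\le L\tau\}.$$

Moving $\xi$ by $\epsilon$ within $\Xi$ increases each parameter by at most $\epsilon$.

**Lemma 3.5:** There are constants $c_0,c,C$ with the following property. Let $\epsilon$ be small, $n$ large, and $\sigma+3\epsilon\le\bar\sigma$. Suppose that

$$[r-1]_{t(\xi)}\le n^{-m}\quad\text{on }R(\sigma+3\epsilon,3\epsilon).$$

Write $re^{nh}=P+e'$, where $P$ consists of the terms with $\alpha/n\in R(\sigma+\epsilon,2\epsilon)$. Put $\omega=C(n+\epsilon^{-1})^me^{-cn\epsilon^2}$. Then:

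(i) $P$ is a polynomial of degree at most $Cn$ with nonnegative coefficients.

(ii) $[e']_{t(\xi)}\le\omega$ on $R(\sigma,c_0\epsilon^2)$.

(iii) $P(t)\le r(t)+\omega$ if $t\in\Sigma$ and $\operatorname{dist}(b(t),b(Y))\le\sigma+2\epsilon$.

(iv) $P(t)\le\omega$ at all other points of $\Sigma\cup K'$.

**Proof:** Let $q_\alpha$ be the coefficients of $re^{nh}$. Suppose $\alpha/n\in R(\sigma+3\epsilon,3\epsilon)$, and put $t=t(\alpha/n)$. Then $t^\alpha>0$. Cauchy's inequality and Lemma 3.3 give

$$|q_\alpha-c_{n\alpha}|t^\alpha\le[r-1]_t\,e^{nh(t)}\le c_{n\alpha}t^\alpha.$$

Thus

$$0\le q_\alpha\le2c_{n\alpha}, \tag{1}$$

which proves (i).

For $\xi$ as in (ii), every term with $\|\alpha/n-\xi\|<\epsilon$ belongs to $P$. Apply Lemma 3.4, choosing $c_0$ small enough to absorb the factor $e^{nh}$.

In (iii),$$r(t)-P(t)=\sum_{\alpha\text{ not in }P}q_\alpha t^\alpha.$$

The terms with $\|\alpha/n-b(t)\|<\epsilon$ are nonnegative by (1). Lemma 3.4 bounds the others.

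At any other $t\in\Sigma$, every exponent of $P$ satisfies $\|\alpha/n-b(t)\|\ge\epsilon$. Use (1) and Lemma 3.4 with $r=1$. On $K'$, inequality (1), Cauchy's inequality and (3.2.1) bound each term of $P$ by $2e^{-cn}$. There are $O(n^m)$ terms. This proves (iv). □

### 3.4 Successive Approximation

**Theorem 3.6:** Assume (H1)–(H3).

(i) For every large $d$ there is a polynomial $P$ of degree at most $d$, with nonnegative coefficients, such that $P\le1+Ce^{-cd}$ on $K$ and $P\ge1-Ce^{-cd}$ on $Y$.

(ii) There is a series $g$ with nonnegative coefficients such that $g\le1$ on $K\cup\Sigma$, and $g=1$ on a neighborhood of $Y$ in $\Sigma$. On $K\cup\Sigma$, its terms of degree above $d$ sum to at most $C\exp(-d^{1/10})$.

In both cases every exponent is a positive multiple of a point of $\Xi$.

**Proof:** For (i), apply Lemma 3.5 with $r=1$, $\sigma=0$, a fixed $\epsilon$, and $n$ proportional to $d$.

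For (ii), take a large integer $n_0$ and define

$$n_{l+1}=n_l^3,\qquad\epsilon_l=n_l^{-1/4},\qquad\sigma_l=\tfrac12\bar\sigma+3\sum_{j>l}\epsilon_j,$$

$$\eta_0=1,\qquad\eta_{l+1}=\exp(-n_l^{1/3}).$$

Let $\omega_l$ be the number $\omega$ belonging to $n_l$ and $\epsilon_l$. It is $O(n_l^me^{-c\sqrt{n_l}})$. Hence, for $n_0$ large, the following hold for every $l$:

$$\sigma_l+3\epsilon_l\le\bar\sigma,\qquad3\epsilon_{l+1}\le c_0\epsilon_l^2,\qquad\eta_{l+1}\le\tfrac12\eta_l,\qquad\omega_l\le\tfrac14\eta_{l+1}n_{l+1}^{-m}. \tag{1}$$

Set $e_0=0$. Given $e_l$, apply Lemma 3.5 to $r=1+e_l/(\eta_l-\eta_{l+1})$, with parameters $n_l,\epsilon_l,\sigma_l$. Multiplying by $\eta_l-\eta_{l+1}$ gives

$$(\eta_l-\eta_{l+1}+e_l)\,e^{n_lh}=P_l+e_{l+1}. \tag{2}$$

By Lemma 3.5(ii), $[e_{l+1}]_{t(\xi)}\le\omega_l$ on $R(\sigma_l,c_0\epsilon_l^2)$. This set contains $R(\sigma_{l+1}+3\epsilon_{l+1},3\epsilon_{l+1})$. Thus (1) verifies the hypothesis for the next step.

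Put $r_l=1-P_0-\dots-P_{l-1}$. Since $h=0$ on $\Sigma$, equation (2) gives

$$r_l=\eta_l+e_l\quad\text{on }\Sigma. \tag{3}$$

We claim that $r_l\ge\eta_l/2$ on $\Sigma\cup K'$. This holds for $l=0$. At a point covered by Lemma 3.5(iii), equation (3) gives $P_l\le r_l-\eta_{l+1}+\omega_l$. Hence $r_{l+1}\ge\eta_{l+1}-\omega_l$. At any other point, Lemma 3.5(iv) gives $r_{l+1}\ge\eta_l/2-\omega_l$. By (1), both bounds are at least $\eta_{l+1}/2$.

Consequently $g=\sum P_l$ is at most one on $\Sigma\cup K'$, and hence on $K$. If $t\in\Sigma$ and $\operatorname{dist}(b(t),b(Y))\le\bar\sigma/2$, then $e_l(t)\to0$. By (3), $g(t)=1$.

Finally, Lemma 3.5(iii) and (iv) give $P_l\le3\eta_l$ on $\Sigma\cup K'$. We also have $\deg P_l\le Cn_l$, and $\eta_l=\exp(-n_l^{1/9})$ for $l\ge1$. The tail estimate follows. □

## CHAPTER 4. CHEMICAL DUALITY FOR NONIDEAL SYSTEMS

### 4.1 The Representation Theorem

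We return to an analytic model and to the sets of Section 2.2.

**Lemma 4.1:** The map $a$ is one-to-one near each noncritical point of $S$. Let $S'\subset S$ be nonempty and compact, with no critical point and no coexisting pair. Then there is a function $f$ satisfying (H1)–(H3) for $Y=a(S')$. For $u\in\Delta$ near $S'$, it satisfies $f(a(u))=0$ and $Df(a(u))=u$.

**Proof:** Define

$$A_i(x)=x_i\gamma_i(\hat x),\qquad\Phi(x)=F(x)+\bar x\log\bar x-\bar x.$$

The map $A$ is analytic near $\Delta$ in $\mathbb R^m$. It equals $a$ on $\Delta$, and $\log A=\nabla\Phi$.

Let $u\in S$ be noncritical, with support $J$. For $i\notin J$, row $i$ of the Jacobian of $A$ has only the diagonal entry $\gamma_i$. The block indexed by $J$ is $\operatorname{diag}(a_J)\nabla_J^2\Phi$, where

$$\nabla_J^2\Phi=\nabla_J^2F+\mathbf 1\mathbf 1'.$$

This last matrix is positive definite, since $\nabla^2_JF$ is positive semidefinite with kernel spanned by $u$. Thus $A$ is a local diffeomorphism at $u$.

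Since $A$ is one-to-one on the compact set $S'$, it has an analytic inverse $x(t)$ near $Y$. Put $f(t)=\bar x(t)-1$. The Gibbs–Duhem relation reads $\sum x_i\,d\log t_i=d\bar x$. Therefore

$$D_if=x_i,\qquad\partial_if=1/\gamma_i,\qquad(D_iD_jf)_{i,j\in J}=(\nabla_J^2\Phi)^{-1}.$$

This proves (H2) and the two final identities.

For $t\ge0$ near $Y$ we have $t=\bar x\,a(\hat x)$. Hence $\rho(t)\ge\bar x=1+f(t)$, which proves (H1).

A zero of $f$ in $K$ has the form $a(u)$ with $u\in S$. The maximum of $t^u$ on $K$ is then $e^{F(u)}$. By Lemma 2.1(i), it is attained only at $a(u)$. This proves (H3). □

In particular, a compact subset of $S$ without critical points can be covered by finitely many compact subsets, none containing a coexisting pair. Call such a cover *separating*.

**Theorem 4.2:** Let $F$ be an analytic model. Let $S'\subset S$ be compact, contain no critical point, and have a separating cover by $k$ sets. There is an ideal system with $k$ phases such that:

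(i) On $K$, each $g_j$ is at most one, and its terms of degree above $d$ sum to at most $C\exp(-d^{1/10})$.

(ii) The system represents the model at every feed having an optimal splitting with compositions in $S'$.

**Proof:** Apply Lemma 4.1 and Theorem 3.6(ii) to each member $S_j$ of the cover. This gives series $g_j$ satisfying (i), with $g_j(a(u))=1$ for $u\in\Delta$ near $S_j$.

The tail estimate permits termwise differentiation at such points inside $\Delta$. It gives $Dg_j(a(u))\cdot d\mu=0$. Here $d\mu$ has rank $m-1$, and $u\cdot d\mu=0$. Thus $Dg_j(a(u))$ is a positive multiple of $u$. By continuity this holds on all of $S_j$.

For $u\in S_j$ we can therefore choose $\lambda>0$ so that the amounts

$$\nu_{j\alpha}=\lambda C_{j\alpha}a(u)^\alpha$$

have total composition $u$. Their mole fractions are $C_{j\alpha}a(u)^\alpha$. Their free energy is $u\cdot\log a(u)=F(u)$.

Given an optimal splitting of $x$, realize each part in this way and add the amounts. The objective of CPI is convex and homogeneous, so the resulting free energy is at most $F_{eq}(x)$. By (i), (2.3.1) and Lemma 2.1(iii), no feasible state has a smaller one. □

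### 4.2 The Role of Critical Points

**Theorem 4.3:** For an analytic model, the following are equivalent.

(i) The set $S^*$ contains no critical point.

(ii) A rapidly convergent ideal system with finitely many phases represents the model at every feed.

(iii) For some $k$, we have $E(k,d)\le Ce^{-cd}$ for all large $d$.

(iv) For some $k$, we have $E(k,d)=O(d^{-p})$ for every $p$.

If they fail, there are $c,C,p>0$ such that

$$c\,k^{-2}d^{-p}\le E(k,d)\le C\,\frac{\log d}{d}\qquad(k\ge1,\ d\ge2). \tag{1}$$

**Proof:** Assume (i). Theorem 4.2 with $S'=S^*$, together with Lemma 2.1(iii), gives (ii). Apply Theorem 3.6(i) to each member of a separating cover of $S^*$. Since $a(S^*)=X$, Lemma 2.2(ii) gives (iii).

Clearly (iii) implies (iv). So does (ii), by truncation and Lemma 2.2. It remains to prove (1) when $S^*$ contains a critical point $u_0$.

*A segment of large curvature.* Let $H(u)$ be the Hessian of $F$ on the tangent space $\{v:\bar v=0\}$. Let $\lambda(u)$ be its least eigenvalue. The set $U$ of Section 2.2 is open and subanalytic. Curve selection gives an analytic arc $u(s)$ with $u(0)=u_0$ and $u(s)\in U$ for small $s>0$.

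Testing $H$ on a null vector along the face of $u_0$ gives $\lambda(u(s))\le Cs$. The Łojasiewicz inequality gives an exponent $p_0$ such that

$$\lambda(u(s))\ge s^{p_0},\qquad\operatorname{dist}(u(s),\partial U)\ge s^{p_0}.$$

On the ball of radius $s^{3p_0+1}$ about $u(s)$, the third derivatives of $F$ are $O(s^{-2p_0})$. For small $s$ it follows that, on this ball,

$$\tfrac12H(u(s))\preceq H\preceq2H(u(s)).$$

The tangential gradient of $F$ therefore maps the ball onto a set containing a ball of radius $cs^{4p_0+1}$.

Consider the conjugate function

$$\varphi(z)=\max_{u\in\Delta}\,[u\cdot z-F(u)].$$

All points of the first ball are stable, so $\nabla^2\varphi=H^{-1}$ on the second. In the direction of the least eigenvector of $H(u(s))$, we obtain a segment of length $\ell=cs^{4p_0+1}$ on which $\varphi''\ge c_2/s$. For large $d$, take $s=c_2/(2d)$. Then $\varphi''\ge2d$ on the segment.

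*Curvature of an ideal phase.* For a phase with species of size at most $d$, define $\varphi_j$ by

$$g_j\big(e^{z-\varphi_j(z)\mathbf 1}\big)=1.$$

Let $\pi_\alpha$ be the terms of this sum. Differentiating twice in a Euclidean unit direction $v$ gives

$$\varphi_j'=\frac{\sum\pi_\alpha\,\alpha\cdot v}{\sum\pi_\alpha\bar\alpha},\qquad\varphi_j''=\frac{\sum\pi_\alpha\bar\alpha^2(\hat\alpha\cdot v-\varphi_j')^2}{\sum\pi_\alpha\bar\alpha}\le d.$$

The inequality holds because $\hat\alpha\cdot v\in[-1,1]$ has variance at most one.

*The lower bound.* By finite chemical duality, the value of CPI on $\Delta$ has conjugate $\max_j\varphi_j$. If the system has error $\eta$, then $|\varphi-\max_j\varphi_j|\le\eta$.

Take $2k+1$ equally spaced points on the segment. The same phase $j$ attains the maximum at three of them. At these points $|\varphi-\varphi_j|\le\eta$, whereas $(\varphi-\varphi_j)''\ge d$ throughout the segment. Comparing the middle value with the chord gives

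$$2\eta\ge\frac d2\Big(\frac{\ell}{2k}\Big)^2.$$

This proves the lower bound for large $d$. It extends to all $d$ because $E(k,d)$ is nonincreasing in $d$.

*The upper bound.* Use the single phase

$$g(t)=\sum_{\bar\alpha=d}e^{-F(\alpha)}t^\alpha.$$

On $X$ each term is at most one, so $g\le(d+1)^m$. Given $t=a(u)\in X$, form $\alpha$ by rounding down every coordinate of $du$ except a largest one, which takes the remainder. Then $t^\alpha\ge c\,t^{du}$ and $|F(\alpha)-dF(u)|\le C\log d$. Hence $g\ge d^{-C}$ on $X$. Since $g$ is homogeneous of degree $d$, its feasible set lies between $d^{-C/d}K$ and $d^{C/d}K$. This proves the upper bound. □

Under condition (i), Problem DCP is an exact pure dual of the nonideal problem. The whole tangent plane criterion becomes $k$ constraints, each convex in $\log t$. Accuracy $\eta$, uniformly over all feeds in $\Delta$, requires only an ordinary geometric program with $O(\log^m(1/\eta))$ terms.

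The same conclusion holds when the components react. If they have formula matrix $B$ and the subspecies have multipliers $z$, substitute $\log t=B'z$ in the constraints.

### 4.3 The Number of Phases

We say that the *phase rule holds* if, for each $r$, the points of $X$ with at least $r$ preimages in $S^*$ form a set of dimension at most $m-r$. For $r>m$ this means that the set is empty.

**Theorem 4.4:** Suppose that the model is analytic and $S^*$ contains no critical point. The least number of phases in Theorem 4.3(ii) equals the least size of a separating cover of $S^*$. If the phase rule holds, this number is at most $m$.

**Proof:** Theorem 4.2 constructs a system from a cover. Conversely, take a system as in Theorem 4.3(ii). Its functions $g_j$ and $Dg_j$ are continuous on $K$. The sets

$$S_j=\{u\in S^*:\ g_j(a(u))=1,\ Dg_j(a(u))\text{ is a multiple of }u\}$$

are compact and contain no coexisting pair.

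If $u\in U$, Lemma 2.2 shows that some $g_j\circ a$ has the local maximum value one at $u$. Differentiating as in Theorem 4.2 gives $u\in S_j$. Since $U$ is dense in $S^*$, these sets form a separating cover.

For the last assertion we use two known results.

- A finite-to-one continuous subanalytic map between compact subanalytic sets can be triangulated [9].
- For $r\le m$, the space of $r$-tuples of points of $\Delta$ with pairwise disjoint supports is nonempty and $(m-r-1)$-connected [2].

Triangulate $a:S^*\to X$. We construct a continuous map $\chi:S^*\to\Delta$ which gives coexisting points disjoint supports, by induction over the simplices of $X$.

Suppose that $r$ simplices lie over a simplex $\tau$. Their closures are disjoint, because $a$ is locally one-to-one. The values already chosen define a map from $\partial\tau$ into the space of $r$-tuples. The phase rule gives $\dim\tau\le m-r$, so this map extends over $\tau$.

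The $m$ sets $\{\chi_j\ge1/m\}$ now form a separating cover. □

The bound $m$ is attained whenever $m$ compositions of $S^*$ coexist.

For a binary model the phase rule is automatic. There $S^*$ is a finite union of intervals, and no interior point of $S$ lies between coexisting points. Thus two ideal phases suffice for every analytic binary model without a critical point in $S^*$, however many miscibility gaps it has.

### 4.4 Variation of the Temperature

A chemical explanation should use the same species at different temperatures. Put $\beta=1/RT$. A species with constant enthalpy $\varepsilon$ and constant entropy has coefficient $Ce^{-\beta\varepsilon}$. We now allow several species in a phase to share a formula vector.

**Theorem 4.5:** Let $\Gamma(u,\beta)$ be analytic near $\Delta\times[\beta_1,\beta_2]$. Assume positive heat capacity there, that is, $F_{\beta\beta}<0$. Let $S'$ be a compact set of pairs $(u,\beta)$ such that $u$ is stable and noncritical at $\beta$.

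There is one ideal system, with finitely many phases and species of constant enthalpy and entropy, for which conclusions (i) and (ii) of Theorem 4.2 hold at every $\beta\in[\beta_1,\beta_2]$ with the corresponding slice of $S'$. The tail bound is uniform in $\beta$.

**Proof:** Adding $\Lambda\beta\bar x$ to $F$ only shifts the enthalpy of a species $\alpha$ by $\Lambda\bar\alpha$. We may therefore assume that $F_\beta>0$ on $\Delta\times[\beta_1,\beta_2]$. Let $K_\beta$ be the set $K$ at the given temperature.

Introduce a variable $t_0$. Define a compact set $\mathcal K\subset\mathbb R^{m+1}_+$ by $t_0\le e^{-\beta_1}$, by $t\in K_{\beta_2}$, and by the inequalities

$$t_0^{F_\beta(u,\beta)}\,t^u\le\exp\big(F(u,\beta)-\beta F_\beta(u,\beta)\big),\qquad(u,\beta)\in\Delta\times[\beta_1,\beta_2]. \tag{1}$$

By concavity in $\beta$, its slice at $t_0=e^{-\beta}$ is $K_\beta$ for $\beta\in[\beta_1,\beta_2]$. For smaller $t_0$ the slice is $K_{\beta_2}$.

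Cover $S'$ by finitely many small compact subsets. On each, construct $f(e^{-\beta},t)$ as in Lemma 4.1, with $\beta$ as a parameter. Locally $1+f$ is the Legendre transform of $\Phi(x,\beta)$ in $x$. Hence $D_0f=F_\beta>0$. With $z=\log t$, its second differential on the relevant face is

$$(\dot z-\Phi_{x\beta}\dot\beta)'\,\Phi_{xx}^{-1}\,(\dot z-\Phi_{x\beta}\dot\beta)-F_{\beta\beta}\,\dot\beta^2.$$

This is positive definite, which proves (H2).

Condition (H1) holds on each slice with $\beta\le\beta_2$ by Lemma 4.1. For $\beta>\beta_2$ it holds strictly, because $D_0f>0$.

At a zero of $f$ in $\mathcal K$ we have $Df=(F_\beta,u)$, and the corresponding inequality (1) is tight. By strict concavity and $F_\beta>0$, equality there determines $t_0$. Lemma 2.1(i) then determines $t$. This proves (H3).

Apply Theorem 3.6(ii) in $m+1$ variables. With $\bar\sigma$ small, every term has the form $Ct_0^{\alpha_0}t^\alpha$ with $\alpha\ne0$. Regard it as a species with formula $\alpha$ and enthalpy $\alpha_0$. The proof of Theorem 4.2 now applies at each $\beta$. □

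### 4.5 An Example

**Example 4.6:** Consider the regular solution $\Gamma(u)=\kappa u_1u_2$.

- If $\kappa<2$, every composition is stable and none is critical. One ideal phase represents the model.
- If $\kappa>2$, the stable set consists of two intervals ending at the binodal. They contain no critical point. Two rapidly convergent ideal phases are necessary and sufficient. They reproduce both branches and the tie line exactly.
- If $\kappa=2$, the midpoint is critical. No rapidly convergent system with finitely many phases represents the model at every feed, and (4.2.1) applies.

Thus the nonconvex models with $\kappa>2$ admit exponentially accurate geometric programs, while the convex model with $\kappa=2$ does not, for any fixed number of constraints and accuracy measured against species size.

Infinitely many species are unavoidable whenever an analytic model has coexisting compositions. Suppose that a finite system represented every feed. By Lemma 2.2, some $g_j\circ a$ would equal one on an open subset of $\Delta$, and hence on all of $\Delta$ by analyticity. Then $Dg_j(a(u))$ would be proportional to $u$ wherever the Hessian is nonsingular, and therefore everywhere. The activities would determine the composition, which excludes coexistence.
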